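\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal order and long time error of the random batch version of Stein variational gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study RBM-SVGD, the random batch version of Stein variational gradient descent introduced by Li, Li, Liu, Liu and Lu. They bounded the Wasserstein-2 error of the one marginal on the torus by $C(T)\sqrt\eta$, where $\eta$ is the time step, and conjectured that the constant need not depend on $T$. For positive Lipschitz initial densities we improve the bound to the optimal order $C(T)\eta$, uniformly in the particle number $N$. For $N$ at least a power of $1/\eta$, we then prove estimates with time independent constants up to time $\eta N$. Their rate is set by how well the kernel space approximates an explicit vector field, and it equals $\sqrt\eta$ in several cases. The conjecture is nevertheless false in general. For the Gaussian kernel and an analytic target, the time uniform error is $\exp(-c\sqrt{\log(1/\eta)})$ up to logarithmic factors, with an explicit $c$. We also show that, from any initial law of finite entropy, the last iterate of RBM-SVGD reaches a small neighborhood of the target and stays there for a time exponential in $N^{1/3}$.
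\end{abstract}

\section{Introduction}

Sampling from a density $\pi\propto e^{-V}$ with unknown normalization is a basic task in Bayesian inference. Stein variational gradient descent (SVGD) \cite{LW} does this by moving $N$ particles according to
\begin{equation}\label{svgd}
\dot X_i=\frac1N\sum_{j=1}^NF(X_i,X_j),\qquad F(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y),
\end{equation}
where $K$ is a positive definite kernel. One evaluation of the forces costs $O(N^2)$. Li, Li, Liu, Liu and Lu \cite{source} reduced this to $O(N)$ with the random batch method \cite{JLL}: at every step of length $\eta$ the particles are shuffled into batches of size $p$, and only batch mates interact. Let $\tilde X_i$ be the particles of this algorithm, called RBM-SVGD. The main theorem of \cite{source} states that, on the torus and for i.i.d.\ initial data,
\begin{equation}\label{old}
\E|X_i(t)-\tilde X_i(t)|^2\le C(T)\eta,\qquad W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C(T)\sqrt\eta\qquad(t\le T).
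\end{equation}
Here $\mu_N^{(1)}$ and $\tilde\mu_N^{(1)}$ are the laws of $X_1$ and $\tilde X_1$, and $C(T)$ is independent of $N$. In the discussion after the theorem, the authors conjecture that the constant can be made independent of $T$.

For general random batch methods, the weak error against smooth test functions is of first order \cite{JLL2}. First order bounds in relative entropy, and hence in transport distances, are proved in \cite{HJL,LWJ} for systems with Brownian noise. The time uniform estimates in \cite{JLL,JLYZ,HJL} rely on contraction, or on Brownian noise together with weak interaction. The system \eqref{svgd} has no noise and is not contractive.

For SVGD itself, the finite particle rates in \cite{BBG,LGLN} concern time averages. The same holds for the results of \cite{BBK} for general kernels, and for the variants with one global batch in \cite{DN}. Stability near $\pi$ for times growing with $N$ is proved in \cite{CS}. Further long time results are known when a Langevin diffusion is added \cite{PBS,BK}, or when the kernel is built from the target \cite{TH}. For the mean field equation, convergence is shown in \cite{LLN}, and local rates for Riesz kernels in \cite{CCCF}. We know of no result on the long time error of RBM-SVGD.

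In this work we improve \eqref{old} in both $\eta$ and $T$. Theorem \ref{t:first} replaces $\sqrt\eta$ by $\eta$ in the marginal bound, for all $N$ and $p$, when the initial density is positive and Lipschitz. Theorem \ref{t:long} gives estimates with time independent constants. Their rate $\cA(\eta)$ tends to zero with $\eta$ and is given by an explicit approximation problem. It yields the conjectured bound $C\sqrt\eta$ for $t\le\eta N$, for instance for Riesz kernels and smooth data near $\pi$. Theorem \ref{t:counter} shows that for the Gaussian kernel the rate $\cA(\eta)$ can be sharp up to logarithms and slower than every power of $\eta$. This disproves the conjecture in its general form.

The long time analysis starts from the familiar observation that batch noise resembles a diffusion of strength $\eta$ (see e.g.\ \cite{GLM}). This noise is discrete and may degenerate, and an empirical measure has infinite entropy. We therefore use an inf-convolution of the entropy with a logarithm of the Wasserstein distance. It is a variant of the Moreau--Yosida envelope behind the scheme of \cite{JKO}, and we show that it is a Lyapunov function for the algorithm.

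\section{Mathematical background of SVGD}

Let $\T^d$ be the product of $d$ unit circles, with normalized measure $dx$ and characters $e^{ik\cdot x}$. We identify densities with measures. Throughout, $V$ is smooth and $K\in C^8$ is even, with $\hat K(0)\ge0$ and $\hat K(k)>0$ for $k\neq0$. The reproducing kernel Hilbert space $H$ consists of the vector fields with
\[
\|\phi\|_H^2=\sum_k|\hat\phi(k)|^2/\hat K(k)<\infty,
\]
which are required to have mean zero if $\hat K(0)=0$. It embeds continuously in $C^4$.

For a positive density $\sigma$, the Stein operator is $S_\sigma\phi=\sigma^{-1}\nabla\cdot(\sigma\phi)$. For a probability measure $\mu$, put $v_\mu=\int F(\cdot,y)\,\mu(dy)$. The reproducing property gives
\begin{equation}\label{stein}
\langle v_\mu,\phi\rangle_H=\int S_\pi\phi\,d\mu,\qquad v_\pi=0,\qquad \|v_\mu-v_\nu\|_H\le CW_1(\mu,\nu).
\end{equation}
Since $\int S_\sigma\phi\,d\sigma=0$, it follows that
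\begin{equation}\label{stein2}
\int S_\sigma\phi\,d\mu=\langle v_\mu-v_\sigma,\phi\rangle_H+\int\phi\cdot\nabla\log\frac\sigma\pi\,d(\mu-\sigma),
\qquad\|v_\sigma\|_H\le C\Big\|\nabla\log\frac\sigma\pi\Big\|_\infty .
\end{equation}

Every smooth $f$ with $\int f\,d\pi=0$ equals $S_\pi\phi$ for $\phi=(\nabla\Delta^{-1}(\pi f)-a)/\pi$, where $a\in\R^d$ can be chosen so that $\phi$ has mean zero. As $H$ contains all trigonometric polynomials of mean zero, $\R+S_\pi H$ is dense in $C(\T^d)$. The $1$-Lipschitz functions modulo constants form a compact set. Hence, for every $\epsilon>0$,
\begin{equation}\label{ehr}
W_1(\mu,\nu)\le\epsilon\|\mu-\nu\|_{TV}+C_\epsilon\|v_\mu-v_\nu\|_H .
\end{equation}

Let the initial positions be i.i.d.\ with law $\rho_0$. On bounded time intervals, the empirical measure $\mu_N(t)$ of \eqref{svgd} converges in expected $W_1$ distance to the solution of
\begin{equation}\label{mf}
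\partial_t\rho_t+\nabla\cdot(\rho_tv_{\rho_t})=0
\end{equation}
as $N\to\infty$ \cite{Dob}. This solution satisfies \cite{Liu}
\begin{equation}\label{diss}
\kl(\rho_s\|\pi)=\kl(\rho_0\|\pi)-\int_0^s\|v_{\rho_t}\|_H^2\,dt .
\end{equation}

We call a solution $\sigma_t$ of \eqref{mf} \emph{regular} if
\[
\sup_{t\ge0}\|\log\sigma_t\|_{C^4}<\infty,\qquad \beta(t):=\|\nabla\log(\sigma_t/\pi)\|_\infty\le C(1+t)^{-2}.
\]
The stationary solution $\sigma_t\equiv\pi$ is always regular. Other examples appear in Section \ref{s:riesz}. A regular solution is bounded above and below, so the Holley--Stroock and Otto--Villani theorems (see \cite{BGL}) give, uniformly in $t$,
\begin{equation}\label{tal}
W_2^2(\rho,\sigma_t)\le C\kl(\rho\|\sigma_t).
\end{equation}

\section{Error estimates for RBM-SVGD}

\subsection{The algorithm}

Let $p\ge2$ divide $N$, and let $t_m=m\eta$. At each $t_m$, draw an independent uniform partition of $\{1,\dots,N\}$ into batches of size $p$, and let $\mathcal C(i)$ be the batch containing $i$. On $[t_m,t_{m+1})$, solve
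\begin{equation}\label{rbm}
\frac{d}{dt}\tilde X_i=\frac1NF(\tilde X_i,\tilde X_i)+\frac{1-1/N}{p-1}\sum_{j\in\mathcal C(i),\,j\ne i}F(\tilde X_i,\tilde X_j),\qquad\tilde X_i(0)=X_i(0).
\end{equation}
This is the process in \eqref{old}. We denote its empirical measure by $\tilde\mu_N(t)$, so that $\E\tilde\mu_N=\tilde\mu_N^{(1)}$. Constants never depend on $N$ or $\eta$. They depend on time only where this is displayed. Except in Theorem \ref{t:first}, they may depend on $p$.

We use the mean field description of one step due to Jin and Li \cite{JL}. For $y=(y_2,\dots,y_p)$, let $\Theta_y(x)$ be the position at time $\eta$ of the first particle of the system
\begin{equation}\label{batch}
\dot x_i=\frac1{p-1}\sum_{j\ne i}F(x_i,x_j),\qquad 1\le i\le p,
\end{equation}
started from $(x,y)$. Then
\begin{equation}\label{theta}
\|\Theta_y-\mathrm{id}-\eta a_y\|_{C^1}\le C\eta^2,\qquad a_y=\frac1{p-1}\sum_jF(\cdot,y_j),
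\end{equation}
and $\Theta_y$ is a diffeomorphism for small $\eta$. Let $P_\mu$ be the Markov kernel $x\mapsto\Theta_Y(x)$ with $Y\sim\mu^{\otimes(p-1)}$. The bias of one step is described by the vector field
\begin{equation}\label{w}
w_\sigma(x)=\frac1{2(p-1)}\int F(x,y)\Big(S_\sigma[F(\cdot,y)-v_\sigma](x)+S_\sigma[F(\cdot,x)-v_\sigma](y)\Big)\sigma(dy).
\end{equation}
For $\sigma=\pi$, both terms in the parentheses equal $\langle F(\cdot,x),F(\cdot,y)\rangle_H$, by \eqref{stein}.

We have the following two consistency results. Their proofs are in Appendix \ref{a:cons}.

\begin{lemma}\label{l:exp}
Let $\sigma=\sigma_t$ be a regular solution at time $t$. Uniformly in space, in $t$ and in the probability measure $\mu$,
\begin{equation}\label{exp1}
\sigma P_\mu-\sigma_{t+\eta}=-\eta\nabla\cdot\big(\sigma(v_\mu-v_\sigma)\big)+\eta^2\nabla\cdot(\sigma w_\sigma)+O\big(\eta^2W_1(\mu,\sigma)+\eta^3\big).
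\end{equation}
Moreover, for $\varphi\in C^3$,
\begin{equation}\label{exp2}
\int\varphi\,d(\mu P_\mu-\mu)=\eta\int v_\mu\cdot\nabla\varphi\,d\mu-\eta^2\int w_\pi\cdot\nabla\varphi\,d\pi+O\big(\eta^2W_1(\mu,\pi)+\eta^3\big)\|\nabla\varphi\|_{C^2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:conc}
Condition on the positions at time $t_m$, and let $\mu=\tilde\mu_N(t_m)$. With probability at least $1-e^{-N^{1/3}}$,
\[
W_1\big(\tilde\mu_N(t_{m+1}),\mu P_\mu\big)\le CN^{-1/(d+2)} .
\]
The same bound holds, with the same probability, for $W_1(\tilde\mu_N(0),\rho_0)$.
\end{lemma}

By Gr\"onwall's inequality for \eqref{batch}, the map $\mu\mapsto\mu P_\mu$ is $(1+C\eta)$-Lipschitz in $W_1$. Lemma \ref{l:conc} therefore shows that $\tilde\mu_N^{(1)}(t_m)\to\tilde\rho_m$ as $N\to\infty$, where
\begin{equation}\label{mfrbm}
\tilde\rho_0=\rho_0,\qquad\tilde\rho_{m+1}=\tilde\rho_mP_{\tilde\rho_m}.
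\end{equation}

\subsection{Theoretic results on a fixed time interval}

The first theorem uses the backward equation argument of Talay and Tubaro \cite{TT}, which was applied to random batches in \cite{JLL2}. The additional step is an integration by parts in one particle, with constants uniform in $N$.

\begin{theorem}\label{t:first}
Assume that $\rho_0$ has a positive Lipschitz density. For every $T>0$ there is $C(T)$, independent of $N$ and $p$, such that for all $1\le q\le\infty$,
\[
\sup_{t\le T}W_q\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C(T)\,\eta .
\]
\end{theorem}

\begin{proof}
In this proof $C$ may depend on $T$. Let $b$ and $\tilde b$ be the vector fields on $\T^{Nd}$ in \eqref{svgd} and \eqref{rbm}. Both have components $\sum_ja_{ij}F(x_i,x_j)$ with a doubly stochastic matrix $(a_{ij})$, and $\chi=\tilde b-b$ has mean zero over the partition.

For any field of this form, the derivatives of order at most two are bounded by $C$ as multilinear maps on $\ell^\infty$. The first derivative is also bounded on $\ell^1$, and the divergence is $C$-Lipschitz for the $\ell^1$ distance. Let $\Psi$ be a composition of flows of such fields, of total duration at most $T$. By Gr\"onwall's inequality, $\Psi^{\pm1}$ have first and second derivatives bounded by $C$ on $\ell^\infty$, and they are $C$-Lipschitz on $\ell^1$.

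Let $f$ be the density of $\Psi_\#\rho_0^{\otimes N}$. By Liouville's formula, $\log f$ equals $(\log\rho_0^{\otimes N})\circ\Psi^{-1}$ minus the integral of the divergence along the backward trajectory. It is thus $C$-Lipschitz on $\ell^1$. Consequently $f$ and its first marginal satisfy
\begin{equation}\label{score}
|\nabla_1\log f|\le C,\qquad C^{-1}\le f^{(1)}\le C .
\end{equation}

Fix $t\le T$ and a smooth $\varphi$. Let $\Psi_s$ be the flow of $b$, let $\Gamma_s$ be the first component of $\Psi_{t-s}$, and put $G_s=\chi\cdot\nabla(\varphi\circ\Gamma_s)$. With $\tilde Z=(\tilde X_1,\dots,\tilde X_N)$, differentiating $\varphi(\Gamma_s(\tilde Z(s)))$ gives
\[
\E\varphi(\tilde X_1(t))-\E\varphi(X_1(t))=\int_0^t\E G_s(\tilde Z(s))\,ds .
\]
For $s\in[t_m,t_{m+1})$, the current partition is independent of $\tilde Z(t_m)$. So $\E G_s(\tilde Z(t_m))=0$, and
\[
\E G_s(\tilde Z(s))=\int_{t_m}^s\E(\tilde b\cdot\nabla G_s)(\tilde Z(s'))\,ds' .
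\]
By the chain rule, $\tilde b\cdot\nabla G_s=A:\nabla^2\varphi(\Gamma_s)+B\cdot\nabla\varphi(\Gamma_s)$, where
\[
A=(D\Gamma_s\tilde b)\otimes(D\Gamma_s\chi),\qquad B=D^2\Gamma_s[\tilde b,\chi]+D\Gamma_s\,D\chi\,\tilde b .
\]
Regard $A$ and $B$ as functions of $y=\Psi_{t-s}(z)$. The $\ell^\infty$ bounds give $|A|+|\nabla_{y_1}A|+|B|\le C$. Given all the partitions, $\Psi_{t-s}(\tilde Z(s'))$ has a density satisfying \eqref{score}. An integration by parts in $y_1$ then yields $|\E(\tilde b\cdot\nabla G_s)(\tilde Z(s'))|\le C\|\nabla\varphi\|_{L^1}$. Hence
\[
\Big|\int\varphi\,d(\tilde\mu_N^{(1)}-\mu_N^{(1)})\Big|\le C\eta\|\nabla\varphi\|_{L^1}.
\]

By the Hahn--Banach theorem, $\tilde\mu_N^{(1)}-\mu_N^{(1)}=-\nabla\cdot j$ with $\|j\|_\infty\le C\eta$. Both densities are bounded below, by \eqref{score}. Their linear interpolation therefore solves a continuity equation with velocity at most $C\eta$, and this bounds every $W_q$ \cite[Chapter 5]{San}.
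\end{proof}

\begin{remark}
The order one is optimal. Take $\rho_0=\pi$ and suppose $S_\pi w_\pi\not\equiv0$, as in Section \ref{s:counter}. Choose $\varphi$ with $\int w_\pi\cdot\nabla\varphi\,d\pi=1$, and sum \eqref{exp2} along \eqref{mfrbm}. Since $\|v_\mu\|_\infty\le CW_1(\mu,\pi)$, we get $\max_{t_m\le T}W_1(\tilde\rho_m,\pi)\ge c(T)\eta$ for small $\eta$. The two marginals converge to $\tilde\rho_m$ and $\pi$ as $N\to\infty$.
\end{remark}

\subsection{Theoretic results for long time}

From now on we assume that the batch noise acts in every direction:
\begin{equation}\label{nd}
\text{for all $x\in\T^d$ and $\xi\ne0$, the function }\ y\mapsto\xi\cdot\nabla_y\big(K(x-y)\pi(y)\big)\ \text{ is not identically zero.}
\end{equation}
Fix a regular solution $\sigma_t$, and define the rate
\begin{equation}\label{A}
\cA(\eta)=\sup_{t\ge0}\ \inf_{\phi\in H}\Big\{\sqrt\eta\,(1+\|\phi\|_H)+\|S_{\sigma_t}(w_{\sigma_t}-\phi)\|_\infty\Big\}.
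\end{equation}
Clearly $\cA(\eta)\ge\sqrt\eta$. Since $S_\sigma(a/\sigma)=0$ for $a\in\R^d$, we may replace $w_{\sigma_t}$ in \eqref{A} by a field $\bar w_t=w_{\sigma_t}-a_t/\sigma_t$ of mean zero. These fields are bounded in $C^2$, so approximation by Fej\'er means shows that
\[
\cA(\eta)\to0\quad\text{as }\eta\to0 .
\]
If $w_{\sigma_t}$ or $\bar w_t$ is bounded in $H$, then $\cA(\eta)\le C\sqrt\eta$.

The next lemma measures the entropy that the batch noise removes in one step. It is proved in Appendix \ref{a:diss}.

\begin{lemma}\label{l:diss}
There are $\kappa,C>0$ such that the following holds for small $\eta$ and all $t\ge0$, $\tau>0$. Let $\sigma=\sigma_t$, let $\|v_\mu-v_\sigma\|_H\le\kappa$, and let $\rho$ minimize $\kl(\rho\|\sigma)+W_2^2(\rho,\mu)/(2\tau)$. Put
\begin{equation}\label{D}
\cD=\kl(\rho\|\sigma)-\kl(\rho P_\mu\|\sigma P_\mu).
\end{equation}
Then
\[
\frac{W_2^2(\rho,\mu)}{\tau^2}\le C\Big(\frac\cD{\eta^2}+\frac{\eta^2}{\tau^2}\Big),\qquad
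\kl(\rho\|\sigma)\le C\Big(\frac\cD{\eta^2}+\frac{\eta^3}{\tau^2}\Big).
\]
\end{lemma}

For constants $\delta,\lambda>0$, our Lyapunov function is
\begin{equation}\label{Phi}
\Phi_m(\mu)=\min_\rho\Big\{\kl(\rho\|\sigma_{t_m})+\delta\log\Big(1+\frac{W_2^2(\rho,\mu)}{\lambda\eta}\Big)\Big\}.
\end{equation}
The minimum is over probability measures, and it is attained by compactness and lower semicontinuity. The logarithm keeps the effect of transport on the second term small even where the noise degenerates. The squared distance is Lipschitz on $\T^d$, so
\begin{equation}\label{lip}
|\Phi_m(\mu)-\Phi_m(\nu)|\le\frac{C\delta}{\lambda\eta}W_1(\mu,\nu).
\end{equation}

\begin{lemma}\label{l:step}
There is $C_0$ with the following property. For every $M\ge1$ there are $\delta,\lambda,c,C>0$ such that, if $\eta$ is small and $\Phi_m(\mu)\le M$, then
\begin{gather}
\Phi_{m+1}(\mu P_\mu)\le\big(1-c\eta^2+C_0\eta\beta(t_m)\big)\Phi_m(\mu)-\frac\eta4\|v_\mu-v_{\sigma_{t_m}}\|_H^2+C\eta^2\cA(\eta)^2,\label{step}\\
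W_2^2(\mu,\sigma_{t_m})\le C\big(\Phi_m(\mu)+\eta\big).\label{PhiW}
\end{gather}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{t_m}$, $\sigma'=\sigma_{t_{m+1}}$, $\beta=\beta(t_m)$, $P=P_\mu$, $\cA=\cA(\eta)$ and $\Phi=\Phi_m(\mu)$. Set $\lambda=2\delta\alpha e^{-M/\delta}$, where $\delta,\alpha\in(0,1]$ will be chosen in Step 3. Within this proof, $C$, $C_0$ and $C_1$ do not depend on $M$, $\delta$ or $\alpha$. Let $\rho$ be a minimizer in \eqref{Phi}, and put
\begin{gather*}
E=\kl(\rho\|\sigma),\qquad W=W_2(\rho,\mu),\qquad\tau=\frac{\lambda\eta+W^2}{2\delta},\qquad q=\frac{W^2}{2\tau},\\
g=v_\mu-v_\sigma,\qquad G=\|g\|_H .
\end{gather*}
From $\Phi\le M$ and $s/(1+s)\le\log(1+s)$ we get
\begin{equation}\label{basic}
\alpha e^{-M/\delta}\eta\le\tau\le\alpha\eta,\qquad q\le\delta,\qquad E+q\le\Phi,\qquad W^2\le2\eta q\le q^2+\eta^2 .
\end{equation}
Together with \eqref{tal}, this gives \eqref{PhiW}.

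The function $s\mapsto\delta\log(1+s/(\lambda\eta))$ lies below its tangent at $W^2$, which has slope $1/(2\tau)$. Hence $\rho$ also minimizes $\kl(\cdot\|\sigma)+W_2^2(\cdot,\mu)/(2\tau)$. We will use $\rho P$ as a competitor for $\Phi_{m+1}(\mu P)$.

\emph{Step 1: the transport term.} Couple $\rho$ and $\mu$ optimally, and move both points with the same $\Theta_Y$. We have $\E a_Y=v_\mu$, and $\|\nabla v_\mu\|_\infty\le C(G+\beta)$ by \eqref{stein2}. So \eqref{theta} gives
\[
W_2^2(\rho P,\mu P)\le\big(1+C\eta(G+\beta+\eta)\big)W^2 .
\]
By the tangent bound, the logarithmic term increases by at most
\begin{equation}\label{s1}
C\eta(G+\beta+\eta)q\le\frac\eta8G^2+C\eta(q^2+\eta^2+\beta\Phi).
\end{equation}

\emph{Step 2: the entropy term.} Define $\zeta$ by $\sigma P=(1+\zeta)\sigma'$, so that $\int\zeta\,d\sigma'=0$. Let $\cD$ be as in \eqref{D}; it is nonnegative by the data processing inequality. Then
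\begin{equation}\label{s2}
\kl(\rho P\|\sigma')=E-\cD+\int\log(1+\zeta)\,d(\rho P)\le E-\cD+\int P\zeta\,d(\rho-\sigma)+\int\zeta^2\,d\sigma' .
\end{equation}
Choose $\phi\in H$ for which the expression in braces in \eqref{A} is at most $2\cA$, and put $\psi=-\eta g+\eta^2\phi$. Then $\|\psi\|_H\le\eta G+2\eta^{3/2}\cA$. We have $\sigma/\sigma'=1+O(\eta)$ and $G\le CW_1(\mu,\sigma)$, and $P$ moves points by $O(\eta)$. Thus \eqref{exp1} gives
\begin{equation}\label{zeta}
\|\zeta-S_\sigma\psi\|_\infty+\|P\zeta-S_\sigma\psi\|_\infty\le C\eta^2\big(\cA+W_1(\mu,\sigma)\big).
\end{equation}
In particular, $\int\zeta^2\,d\sigma'\le C\eta^2(G^2+\cA^2)$.

For the main part of $P\zeta$, we use \eqref{stein}, \eqref{stein2}, and the inequalities of Pinsker and Young:
\[
\int S_\sigma\psi\,d(\rho-\sigma)\le\langle g,\psi\rangle_H+C\|\psi\|_H(W+\beta\sqrt E)
\le-\frac{3\eta}4G^2+C\eta(W^2+\beta^2E)+C\eta^2\cA^2 .
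\]
For the remainder, \eqref{ehr} applied to $\rho$ and $\sigma$ gives $W_1(\mu,\sigma)\le\epsilon\sqrt E+C_\epsilon(G+W)$ for every $\epsilon>0$. By \eqref{zeta} and Pinsker's inequality, it follows that for every $\epsilon>0$,
\[
\int(P\zeta-S_\sigma\psi)\,d(\rho-\sigma)\le\epsilon\eta^2E+C_\epsilon\eta^2(\cA^2+G^2+W^2).
\]
Add these estimates to \eqref{s1}, and use \eqref{basic}, $\beta\le C$ and $\eta\le\cA^2$. For $\eta$ small in terms of $\epsilon$, we obtain
\begin{equation}\label{star}
\Phi_{m+1}(\mu P)-\Phi\le\Big(-\cD-\frac\eta4G^2+C_1\eta q^2\Big)-\frac\eta4G^2+(C_0\eta\beta+\epsilon\eta^2)\Phi+C_\epsilon\eta^2\cA^2,
\end{equation}
where $C_0$ and $C_1$ are independent of $\epsilon$.

\emph{Step 3: the choice of constants.} We claim that the first parenthesis in \eqref{star} is at most $-c_M\eta^2\Phi+C_M\eta^3$, for some $c_M,C_M>0$. Then \eqref{step} follows on taking $\epsilon=c_M/2$.

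Fix $\delta$ with $C_1\delta^2\le\kappa^2/8$. If $G>\kappa$, the parenthesis is at most $-\eta\kappa^2/8$. This is at most $-\eta^2M\le-\eta^2\Phi$ for small $\eta$.

If $G\le\kappa$, Lemma \ref{l:diss} gives $q\le C(\tau\cD/\eta^2+\eta^2/\tau)$. Since $q\le1$, this implies $q^2\le C(\tau\cD/\eta^2+\eta^4/\tau^2)$. By \eqref{basic},
\[
C_1\eta q^2\le C\alpha\cD+C_M\eta^3 .
\]
Fix $\alpha$ with $C\alpha\le1/2$. The two bounds of Lemma \ref{l:diss} also give
\[
\Phi\le E+\frac{W^2}{\lambda\eta}\le C_M\Big(\frac\cD{\eta^2}+\eta\Big).
\]
The last two displays prove the claim in this case too.
\end{proof}

We can now state the long time estimates. The choice $\sigma_t\equiv\pi$ is allowed for every $\rho_0$ of finite entropy. If the solution $\rho_t$ of \eqref{mf} is itself regular, one can take $\sigma_t=\rho_t$, and then $E_0=0$.

\begin{theorem}\label{t:long}
Assume \eqref{nd}. Let $\sigma_t$ be a regular solution with $E_0:=\kl(\rho_0\|\sigma_0)<\infty$. There are $c,C,\eta_0>0$, depending only on $d$, $p$, $K$, $V$, $(\sigma_t)$ and an upper bound for $E_0$, such that the following hold for $\eta\le\eta_0$ and $N\ge\eta^{-4(d+2)}$.
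\begin{enumerate}
\item[(i)] With probability at least $1-\exp(-N^{1/3}/2)$, for all $t\le\exp(N^{1/3}/4)$,
\[
W_2\big(\tilde\mu_N(t),\sigma_t\big)\le C\Big(e^{-c\eta t}\sqrt{E_0}+\cA(\eta)\Big).
\]
The one marginal $\tilde\mu_N^{(1)}(t)$ satisfies the same bound for these $t$.
\item[(ii)] For all $t\ge0$,
\[
W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C\Big(\cA(\eta)+\sqrt{E_0}+\sqrt{t/N}\Big).
\]
In particular, if $\rho_0=\sigma_0$, the error is at most $C\cA(\eta)$ for all $t\le\eta N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $B=\sup_{\eta\le1}\exp\big(C_0\eta\sum_m\beta(t_m)\big)$, which is finite. Apply Lemma \ref{l:step} with $M=B(E_0+1)$, or with $E_0$ replaced by its upper bound.

Since $1/\eta\le N$ and $N$ is large, the time interval contains fewer than $\exp(N^{1/3}/2)$ grid points. So, with the stated probability, the bounds of Lemma \ref{l:conc} hold at all of them. Their right hand side is at most $C\eta^4$. We work on this event, and put $x_m=\Phi_m(\tilde\mu_N(t_m))$. By \eqref{lip} and \eqref{step}, we have $x_0\le E_0+C\eta^3$ and
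\begin{equation}\label{rec}
x_{m+1}\le\big(1-c\eta^2+C_0\eta\beta(t_m)\big)x_m+C\eta^2\cA^2\qquad\text{whenever }x_m\le M .
\end{equation}
Take $\eta_0$ so small that $\cA$ is small. Induction then gives
\[
x_m\le B\big(e^{-c\eta t_m}E_0+C\cA^2\big)\le M .
\]
Now \eqref{PhiW} proves the bound at grid points. Between grid points, both measures move by $O(\eta)$. The bound for $\tilde\mu_N^{(1)}$ follows from the convexity of $W_2^2$, since the exceptional event has probability at most $\eta$.

(ii) We use the joint entropy computation of \cite{BBG} with a moving reference measure, and a change of law as in \cite{JW}. Let $f_t$ be the joint law of \eqref{svgd}, and put $\mathcal H(t)=\kl(f_t\|\sigma_t^{\otimes N})$ and $g=v_{\mu_N}-v_{\sigma_t}$. The divergence of the field in \eqref{svgd} is $N\int\nabla\cdot v_{\mu_N}\,d\mu_N+O(1)$, and $\partial_t\log\sigma_t=-S_{\sigma_t}v_{\sigma_t}$. Liouville's formula and \eqref{stein2} therefore give
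\begin{equation}\label{joint}
\mathcal H'\le C-N\,\E\int S_{\sigma_t}g\,d\mu_N=C-N\,\E\big(\|g\|_H^2+\langle g,\Xi\rangle_H\big)\le C+\frac N4\E\|\Xi\|_H^2,
\end{equation}
where
\[
\Xi=\int K(\cdot-y)\nabla\log\frac{\sigma_t}\pi(y)\,(\mu_N-\sigma_t)(dy).
\]
If $\beta(t)=0$, then $\Xi=0$. Otherwise, under $\sigma_t^{\otimes N}$, $\Xi$ is an average of $N$ independent centered elements of $H$ of norm at most $C\beta$. By the bounded differences inequality, $\exp(cN\|\Xi\|_H^2/\beta^2)$ has mean at most $2$ under this law. The variational formula for the entropy then gives $N\E\|\Xi\|_H^2\le C\beta^2(\mathcal H+1)$.

As $\beta^2$ is integrable, Gr\"onwall's inequality yields $\mathcal H(t)\le C(NE_0+t)$. By exchangeability, $\kl(\mu_N^{(1)}\|\sigma_t)\le\mathcal H/N$. Together with \eqref{tal} and (i), this proves (ii) for $t\le N$. For $t>N$ it holds because the torus is bounded.
\end{proof}

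For general initial data, one still gets time uniform convergence whenever the mean field equation converges in entropy.

\begin{corollary}
Assume \eqref{nd} and $\kl(\rho_0\|\pi)<\infty$. Then
\[
\limsup_{\eta\to0}\ \sup_{N\ge\eta^{-4(d+2)}}\ \sup_{t\le\eta N}W_2^2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C\lim_{s\to\infty}\kl(\rho_s\|\pi).
\]
\end{corollary}

\begin{proof}
We cut the time axis at a fixed $s$, in the spirit of \cite{BBK}. On $[0,s]$ the error tends to zero by \eqref{old}. For later times, take $\sigma_t\equiv\pi$ and put $E_s=\kl(\rho_s\|\pi)$. Then $\Xi=0$ in \eqref{joint}. The mean field limit and \eqref{diss} give $\mathcal H(t)/N\le E_s+o(1)$ for $s\le t\le\eta N$.

For the random batch system, letting $N\to\infty$ in \eqref{old} gives $W_2(\tilde\rho_m,\rho_{t_m})\le C(s)\sqrt\eta$ for $t_m\le s$. Inequality \eqref{s2} holds for any $\rho$ of finite entropy. With $\rho=\mu=\tilde\rho_m$ and $\zeta=-\eta S_\pi v_\mu+O(\eta^2)$, it gives
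\[
\kl(\tilde\rho_{m+1}\|\pi)\le\kl(\tilde\rho_m\|\pi)-\eta\|v_{\tilde\rho_m}\|_H^2+C\eta^2 .
\]
By \eqref{diss}, we get $\kl(\tilde\rho_m\|\pi)\le E_s+o(1)$ at $m=\lfloor s/\eta\rfloor$. On the event used in (i), $W_1(\tilde\mu_N(t_m),\tilde\rho_m)\le C(s)\eta^3$. So $x_m\le E_s+o(1)$ by \eqref{lip}, and \eqref{rec} preserves this bound at all later steps. Both marginals are thus within $C\sqrt{E_s}+o(1)$ of $\pi$ for $s\le t\le\eta N$. Let $s\to\infty$.
\end{proof}

\section{Examples}

We now evaluate the rate $\cA$ in three cases. In the first two it is of order $\sqrt\eta$. In the third it is much larger, and we prove a matching lower bound.

\subsection{Riesz kernels}\label{s:riesz}

Let $\hat K(k)=|k|^{-2s}$ and $\hat K(0)=0$, with an integer $s\ge d+4$, and let $V$ be any smooth potential. Then $K\in C^8\cap C^{s+2}$, and $H$ is the Sobolev space of mean zero fields of order $s$.

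If \eqref{nd} failed, the set $\{K>0\}$ would be invariant under translations along $\xi$. Since $K$ is invariant under permutations and sign changes of the coordinates, this set would be invariant under all translations. That is impossible, because $K(0)>0$ and $K$ has mean zero.

We use the following result of Chizat, Colombo, Colombo and Fern\'andez-Real \cite[Theorem 2.2]{CCCF}. Let $\gamma>\max(d/2,s-1)$ and $\rho_0\in H^\gamma$. Suppose that $\kl(\rho_0\|\pi)$ is below a threshold depending only on $d$, $s$, $\gamma$, $V$ and $\|\rho_0\|_{H^\gamma}$. Then
\[
\|\rho_t-\pi\|_{H^j}^2\le C(1+t)^{-(\gamma-j)/(s-1)},\qquad0\le j\le\gamma .
\]

Take $\gamma=5s+d$ and such a $\rho_0$, assumed positive. Then $\rho_t$ is bounded in $C^{s+1}$, and $\|\rho_t-\pi\|_{C^1}\le C(1+t)^{-2}$. Positivity is preserved on bounded time intervals, so $\rho_t$ is regular. By \eqref{w}, the fields $\bar w_t$ are bounded in $C^s$, hence in $H$. Theorem \ref{t:long} gives
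\[
\sup_{t\le\eta N}W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C\sqrt\eta\qquad\text{for }\eta\le\eta_0,\ N\ge\eta^{-4(d+2)} .
\]

\subsection{Gaussian kernel with a trigonometric potential}

Let $\hat K(k)=e^{-h|k|^2/2}$, so that $K$ is the periodized Gaussian with bandwidth $h$. It is a product of theta functions, which have complex zeros. If $\pi$ is entire, the function $z\mapsto K(x-z\xi)\pi(z\xi)$ is entire, positive on $\R$, and has a zero. It is not constant, so \eqref{nd} holds.

Let $V$ be a trigonometric polynomial, as for a von Mises target, and take $\sigma_t\equiv\pi$. By \eqref{w}, each component of $w_\pi$ is a finite sum of terms
\[
f_1\cdot\big((\partial^aK\,\partial^bK)*(f_2\pi)\big),\qquad|a|+|b|\le3,
\]
where $f_1,f_2$ are trigonometric polynomials. Since $|l|^2+|k-l|^2=|k|^2/2+2|l-k/2|^2$, the Fourier coefficients of $\partial^aK\,\partial^bK$ are $O((1+|k|)^3e^{-h|k|^2/4})$. Those of the entire function $f_2\pi$ decay faster than every exponential. Multiplication by $f_1$ shifts frequencies by a bounded amount, which costs a factor $e^{C|k|}$. Hence $|\hat w_\pi(k)|\le Ce^{-h|k|^2/4-|k|}$. It follows that $w_\pi\in H$ and $\cA(\eta)\le C\sqrt\eta$.

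For $\eta$ and $N$ as in Theorem \ref{t:long}, and any initial law of finite entropy, we conclude that
\[
W_2\big(\tilde\mu_N^{(1)}(t),\pi\big)\le C\sqrt\eta\qquad\text{for }\ C\eta^{-1}\log(1/\eta)\le t\le\exp(N^{1/3}/4).
\]

\subsection{Gaussian kernel with a slow rate}\label{s:counter}

Keep the Gaussian kernel, let $d=1$, and take
\[
\pi(x)=1-\frac{\cos x}{\cosh r},\qquad\rho_0=\pi,\qquad r>0 .
\]
The potential is real analytic, and \eqref{nd} holds because $\pi$ is entire. The difference from the previous example is that $V'$ has poles at $\pm ir$.

\begin{theorem}\label{t:counter}
Fix $h>0$ and $p\ge2$, and put $R=\sqrt{2\log(1/\eta)/h}$. For all small $r$, and more generally for all $r$ outside a discrete subset of $(0,\infty)$, there are $c,C>0$ such that for small $\eta$,
\[
cR^{-11}e^{-rR}\le\sup_{t\ge0}\ \limsup_{N\to\infty}W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le CRe^{-rR}.
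\]
In particular, for no $\alpha>0$ does a bound $C\eta^\alpha$ hold uniformly in $N$ and $T$ for either quantity in \eqref{old}.
\end{theorem}

\begin{proof}
\emph{Step 1: the bias field.} Write $w=w_\pi$ and $\Sigma(x)=\int F(x,y)^2\,\pi(dy)$. The function $\Sigma$ is even, periodic and entire. By \eqref{w},
\[
(p-1)w=\tfrac12\Sigma'-V'\Sigma,\qquad-V'(x)=\frac{\sin x}{\cosh r-\cos x}=2\sum_{k\ge1}e^{-rk}\sin kx .
\]
The poles of $V'$ are simple, so $(\Sigma-\Sigma(ir))V'$ is entire. Thus $w$ is odd, and
\begin{equation}\label{wk}
(p-1)\int w(x)\sin kx\,dx=\big(\Sigma(ir)+o(1)\big)e^{-rk}\qquad(k\to\infty).
\end{equation}
The number
\[
\Sigma(ir)=\int\frac{\big(\partial_y[K(ir-y)\pi(y)]\big)^2}{\pi(y)}\,dy
\]
depends analytically on $r>0$. Since $(\pi')^2/\pi\le2$, dominated convergence shows that it tends to $\int((K\pi_0)')^2/\pi_0\,dy>0$ as $r\to0$, where $\pi_0=1-\cos y$. So it is nonzero for small $r$ and outside a discrete set. Fix such an $r$.

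\emph{Step 2: the upper bound.} Let $\phi$ be the Fourier truncation of $w$ to $|k|\le R$. Recall that $e^{-hR^2/2}=\eta$. By \eqref{wk} and the convexity of $k\mapsto hk^2/2-2rk$,
\[
\|\phi\|_H^2\le CR\big(1+\eta^{-1}e^{-2rR}\big),\qquad\|S_\pi(w-\phi)\|_\infty\le CRe^{-rR}.
\]
Hence $\cA(\eta)\le CRe^{-rR}$, and Theorem \ref{t:long}(ii) gives the upper bound.

\emph{Step 3: bounds on the velocity.} Let $n=\lfloor\eta^{-2}\rfloor$, $v_m=v_{\tilde\rho_m}$ and $\varepsilon=\max_{m\le n}W_1(\tilde\rho_m,\pi)$. As $N\to\infty$, the two marginals at time $t_m$ tend to $\pi$ and $\tilde\rho_m$. It is therefore enough to prove $\varepsilon\ge cR^{-11}e^{-rR}$. We may assume $\varepsilon\le c_0R^{-10}$ for a small constant $c_0$. We write $\langle\cdot\rangle$ for the average over $0\le m<n$.

Apply Lemma \ref{l:step} with $\sigma_t\equiv\pi$ and $M=1$. Since $\Phi_0(\pi)=0$, induction gives $\Phi_m(\tilde\rho_m)\le C\cA^2\le1$ for all $m$. Summing \eqref{step}, we get
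\begin{equation}\label{vH}
\big\langle\|v_m\|_H^2\big\rangle\le C\eta .
\end{equation}

We need a better bound in a weaker norm. By symmetry, $\tilde\rho_m$ is even and $v_m$ is odd. So $\pi v_m$ has mean zero, and Poincar\'e's inequality gives
\[
\int v_m(S_\pi v_m)'\,d\pi=-\int(S_\pi v_m)^2\,d\pi\le-c\|v_m\|_{L^2}^2 .
\]
By \eqref{stein} and \eqref{exp2}, we have $\|v_m\|_H\le C$ and $\|v_{m+1}-v_m\|_H\le C(\eta\|v_m\|_\infty+\eta^2)$. Using \eqref{exp2} with $\varphi=S_\pi v_m$ to evaluate $\langle v_m,v_{m+1}-v_m\rangle_H$, we find
\[
\|v_{m+1}\|_H^2-\|v_m\|_H^2\le-c\eta\|v_m\|_{L^2}^2+C\eta\varepsilon\|v_m\|_{C^4}^2+C\eta^2\|v_m\|_{C^4}+C\eta^4 .
\]
Split the Fourier series of $v_m$ at $|k|=2R$, and use $|\hat v_m(k)|\le\|v_m\|_He^{-hk^2/4}$ for the tail. This gives
\[
\|v_m\|_{C^4}\le CR^5\|v_m\|_{L^2}+C\eta .
\]
For small $c_0$, the increment of $\|v_m\|_H^2$ is therefore at most $-\frac c2\eta\|v_m\|_{L^2}^2+C\eta^3R^{10}$. Since $v_0=0$, summation yields $\langle\|v_m\|_{L^2}^2\rangle\le C\eta^2R^{10}$, and so
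\begin{equation}\label{vC}
\big\langle\|v_m\|_{C^1}\big\rangle\le C\eta R^{10}.
\end{equation}

\emph{Step 4: a frequency that the kernel cannot correct.} Let $k=\lceil R+4r/h\rceil$. The function $\sin(kx)/\pi(x)$ is odd, so it has a periodic primitive $\varphi$, and
\[
\int v_m\varphi'\,d\tilde\rho_m=\int v_m\sin kx\,dx+O\big(k\varepsilon\|v_m\|_{C^1}\big).
\]
Sum \eqref{exp2} over $m<n$ with this $\varphi$. The left hand sides add up to $O(\varepsilon)$, and $1/2\le n\eta^2\le1$. By \eqref{vH} and \eqref{vC},
\begin{align*}
\Big|\int w\sin kx\,dx\Big|
&\le\frac C\eta\Big(e^{-hk^2/4}\big\langle\|v_m\|_H\big\rangle+k\varepsilon\big\langle\|v_m\|_{C^1}\big\rangle\Big)+Ck^2(\varepsilon+\eta)\\
&\le C\big(e^{-2rR}+R^{11}\varepsilon+R^2\eta\big).
\end{align*}
By \eqref{wk}, the left hand side is at least $ce^{-rR}$. The terms $e^{-2rR}$ and $R^2\eta$ are negligible in comparison, so $\varepsilon\ge cR^{-11}e^{-rR}$.
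\end{proof}

\begin{remark}
The trajectory bound in \eqref{old} can fail to be time uniform even for fixed $N$. Take $d=1$, $N=4$, $p=2$, $V=0$ and $K=\cos x$. This kernel is covered by \cite{source}, although not by our standing assumptions. Let $\rho_0$ be uniform on four equally spaced points. With probability $3/32$ all four points are occupied, and then \eqref{svgd} is at rest.

On this event, the particles of \eqref{rbm} remain two antipodal pairs with a fixed bisector. The angle $\theta$ between the pairs solves $\dot\theta=\frac32\omega_m\sin\theta$, where the $\omega_m$ are independent and uniform on $\{-1,0,1\}$. So $\log\tan(\theta/2)$ is a random walk, and its modulus tends to infinity in probability. The displacement of each particle thus tends in probability to one eighth of the circle. Hence $\liminf_{t\to\infty}\E|X_1-\tilde X_1|^2>1/20$ for every $\eta$.
\end{remark}

\section{Conclusion}

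On a fixed time interval, the one marginal of RBM-SVGD has first order accuracy for positive Lipschitz initial densities. Over long times the error is controlled by the approximation of the field \eqref{w} in the kernel space. The bound $C\sqrt\eta$ conjectured in \cite{source} holds up to time $\eta N$ along regular solutions for which this field stays bounded in that space. It fails for the Gaussian kernel and a simple analytic target.

The long time results require a fixed batch size and $N\ge\eta^{-4(d+2)}$, an exponent we have not optimized. They do not compare the two finite systems beyond times of order $N$. We also do not claim that $\sqrt\eta$ is the best long time rate in the first two examples.

\appendix

\section{Proofs of Lemmas \ref{l:exp} and \ref{l:conc}}\label{a:cons}

\begin{proof}[Proof of Lemma \ref{l:exp}]
Expand $\Theta_y=\mathrm{id}+\eta a_y+\eta^2b_y+O(\eta^3)$, and put
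\[
L_\mu\varphi=\E\big[b_Y\cdot\nabla\varphi+\tfrac12a_Y\otimes a_Y:\nabla^2\varphi\big],\qquad Y\sim\mu^{\otimes(p-1)} .
\]
The coefficients of $L_\mu$ are Lipschitz functions of $\mu$, from $W_1$ to $C^2$. By Taylor's formula,
\[
P_\mu\varphi=\varphi+\eta v_\mu\cdot\nabla\varphi+\eta^2L_\mu\varphi+O(\eta^3\|\nabla\varphi\|_{C^2}).
\]
The density of $(\Theta_y)_\#\sigma$ has three bounded derivatives in $\eta$. Identifying its Taylor coefficients by duality gives
\[
\sigma P_\mu=\sigma-\eta\nabla\cdot(\sigma v_\mu)+\eta^2L_\mu^*\sigma+O(\eta^3).
\]
It is thus enough to prove \eqref{exp1} for $\mu=\sigma$. The case $\mu=\sigma=\pi$ then gives $L_\pi^*\pi=\nabla\cdot(\pi w_\pi)$, and \eqref{exp2} follows.

Start \eqref{batch} from $\sigma^{\otimes p}$, and let $f_s^{(1)}$ and $f_s^{(2)}$ be its one and two particle marginals. Then $f_\eta^{(1)}=\sigma P_\sigma$, and
\[
\partial_s\big(f_s^{(1)}-\sigma_{t+s}\big)(x)=-\nabla\cdot\int F(x,y)\big(f_s^{(2)}-\sigma_{t+s}^{\otimes2}\big)(x,y)\,dy .
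\]
The right hand side vanishes at $s=0$. At that time, given $(x_1,x_2)=(x,y)$, the mean velocity of the first particle is $v_\sigma(x)+(F(x,y)-v_\sigma(x))/(p-1)$. Hence
\[
\partial_s\big(f_s^{(2)}-\sigma_{t+s}^{\otimes2}\big)\big|_{s=0}=-\frac{\sigma(x)\sigma(y)}{p-1}\Big(S_\sigma[F(\cdot,y)-v_\sigma](x)+S_\sigma[F(\cdot,x)-v_\sigma](y)\Big).
\]
So the second derivative of $f_s^{(1)}-\sigma_{t+s}$ at $s=0$ is $2\nabla\cdot(\sigma w_\sigma)$. The third derivative is bounded, and Taylor's formula finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conc}]
Let $\nu=\tilde\mu_N(t_{m+1})$. The forces in \eqref{rbm} and \eqref{batch} differ by $O(1/N)$. Sampling $p$ indices with or without replacement differs by $O(1/N)$ in total variation. So $W_1(\E\nu,\mu P_\mu)\le C/N$.

Generate the partition from a uniform permutation. By Maurey's inequality \cite{Mau}, a function of the permutation that changes by at most $C/N$ under each transposition exceeds its mean by $s$ with probability at most $e^{-cNs^2}$. A transposition affects at most $2p$ particles. The inequality therefore applies to $W_1(\nu,\mu P_\mu)$ and to the real and imaginary parts of $\pm\hat\nu(k)$. In particular, $\Var\hat\nu(k)\le C/N$.

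A $1$-Lipschitz function is within $C/R$ of a trigonometric polynomial of degree $R$. Hence
\[
\E W_1(\nu,\E\nu)\le\frac CR+C\Big(\sum_{|k|\le R}\Var\hat\nu(k)\Big)^{1/2}\le\frac CR+C\Big(\frac{R^d}N\Big)^{1/2}.
\]
Take $R=N^{1/(d+2)}$, and let $s$ be a large multiple of $1/R$. Then $cNs^2\ge N^{1/3}$, which proves the first claim. For the initial data, use the bounded differences inequality in place of Maurey's.
\end{proof}

\section{Proof of Lemma \ref{l:diss}}\label{a:diss}

\begin{proof}
\emph{Step 1: the minimizer.} We recall the standard optimality condition (compare \cite[Section 8.3]{San}). By Kantorovich duality, $\frac12W_2^2(\rho,\mu)$ is the maximum of $\int\varphi\,d\rho+\int\psi\,d\mu$ over a fixed compact convex set of Lipschitz pairs with $\varphi(x)+\psi(y)\le\frac12|x-y|^2$. By Sion's minimax theorem, there is a pair that forms a saddle point together with the minimizer $\rho$. So $\rho\propto e^{-\varphi/\tau}\sigma$, and $(\varphi,\psi)$ is optimal for $(\rho,\mu)$.

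Let $(x,y)$ be in the support of an optimal plan, with $y$ lifted to a point of $\R^d$ nearest to $x$. The constraint is an equality there, so
\[
\varphi(x+z)\le\varphi(x)+z\cdot(x-y)+\tfrac12|z|^2\qquad(z\in\R^d).
\]
In particular $\nabla\varphi(x)=x-y$ almost everywhere. Put $u=\sqrt{\rho/\sigma}\propto e^{-\varphi/(2\tau)}$. Using $e^a\ge1+a$, we obtain for almost every $x$ and all $z$
\begin{equation}\label{semi}
u(x+z)\ge u(x)+z\cdot\nabla u(x)-\frac{|z|^2}{4\tau}u(x),\qquad W_2^2(\rho,\mu)=4\tau^2\int|\nabla u|^2\,d\sigma .
\end{equation}

Below, $\|\cdot\|$ is the norm of $L^2(dx)$; note that $\|u\|\le C$. Fix a Schwartz probability density on $\R^d$ whose Fourier transform has compact support. Let $\vartheta_\ell$ be its dilation to the scale $\ell=L\eta$, with $L$ to be chosen, and let $Q$ be convolution with $\vartheta_\ell$. Put $I=\|\nabla u\|^2$ and $J=\|\nabla Qu\|^2$. Then
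\begin{equation}\label{Q}
\|u-Qu\|\le C\ell\sqrt I,\qquad\|\nabla^2Qu\|\le C\ell^{-1}\sqrt J .
\end{equation}

\emph{Step 2: the noise dissipates low frequencies.} Let $\Sigma_\mu(x)$ be the covariance matrix of $F(x,\cdot)$ under $\mu$. Since $F(x,y)\pi(y)=\nabla_y(K(x-y)\pi(y))$, assumption \eqref{nd} and compactness give $\Sigma_\pi\ge c$. As $\sigma\ge c\pi$, also $\Sigma_\sigma\ge c$. By \eqref{ehr}, we can fix $\kappa$ so that $\Sigma_\mu\ge c$ whenever $\|v_\mu-v_\sigma\|_H\le\kappa$.

Let $X\sim\sigma$ and $Y\sim\mu^{\otimes(p-1)}$ be independent, and let $X'=\Theta_Y(X)$. The density of $\rho P_\mu$ with respect to $\sigma P_\mu$ is $\E[u^2(X)\mid X']$. Write $\Ent f=\E f\log f-\E f\log\E f$. Jensen's inequality gives $\Ent(f^2)\ge\Var f$ for $f\ge0$. Therefore
\[
\cD=\E\Ent\big(u^2(X)\mid X'\big)\ge\E\Var\big(u(X)\mid X'\big).
\]
The pair $(X',Y)$ has a density bounded below with respect to $dx\otimes\mu^{\otimes(p-1)}$. Since a variance is a minimum of mean square deviations, it follows that
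\[
\cD\ge c\,[U]^2,\qquad\text{where }U_y=u\circ\Theta_y^{-1},\quad[U]^2:=\int\Var_YU_Y(x)\,dx .
\]
The seminorm $[\cdot]$ satisfies $[QU]\le[U]\le\sup_y\|U_y\|$ for every family $U$.

Write $\Theta_y^{-1}=\mathrm{id}+\gamma_y$. By \eqref{theta}, $\|\gamma_y\|_{C^1}\le C\eta$ and $\gamma_y=-\eta a_y+O(\eta^2)$. We have
\[
\big(QU_y-(Qu)\circ\Theta_y^{-1}\big)(x)=\int\vartheta_\ell(z)\Big(u\big(x-z+\gamma_y(x-z)\big)-u\big(x-z+\gamma_y(x)\big)\Big)dz .
\]
The two arguments of $u$ differ by at most $C\eta|z|$. For fixed $z$, each convex combination of them is a diffeomorphism in $x$ with Jacobian near $1$. So this function has norm at most $C\eta\ell\sqrt I$. In the same way, Taylor's formula and \eqref{Q} give
\[
\big\|(Qu)\circ\Theta_y^{-1}-Qu+\eta\,a_y\cdot\nabla Qu\big\|\le C\eta(L^{-1}+\eta)\sqrt J .
\]
Finally,
\[
[Qu-\eta\,a\cdot\nabla Qu]^2=\frac{\eta^2}{p-1}\int\nabla Qu\cdot\Sigma_\mu\nabla Qu\,dx\ge c\eta^2J .
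\]
Fix $L$ large, and then take $\eta$ small. The triangle inequality for $[\cdot]$ yields
\begin{equation}\label{J}
J\le C\cD/\eta^2+C\eta^2I .
\end{equation}

\emph{Step 3: semiconvexity controls high frequencies.} Apply \eqref{semi} with $z=\pm be_j$, where $b>0$. This gives
\[
b|\partial_ju(x)|\le|u(x+be_j)-u(x)|+|u(x-be_j)-u(x)|+\frac{b^2}{4\tau}u(x).
\]
Take norms and split $u=Qu+(u-Qu)$. By \eqref{Q},
\[
b\sqrt I\le C\big(b\sqrt J+\ell\sqrt I+b^2/\tau\big).
\]
Choosing $b$ to be a large multiple of $\ell$, we get $I\le CJ+C\eta^2/\tau^2$. With \eqref{J}, this gives for small $\eta$
\begin{equation}\label{I}
I\le C\big(\cD/\eta^2+\eta^2/\tau^2\big).
\end{equation}
In view of \eqref{semi}, this is the first claim.

\emph{Step 4: the entropy.} Let $u_0=u-\int u\,d\sigma$ and $\nu=2+1/d$. Rothaus' lemma \cite[Section 5.1]{BGL} states that $\Ent_\sigma(u^2)\le\Ent_\sigma(u_0^2)+2\int u_0^2\,d\sigma$. Jensen's inequality gives $\Ent_\sigma(u_0^2)\le\frac\nu{\nu-2}\|u_0\|_{L^\nu(\sigma)}^2$. By the Sobolev embedding $H^{1/2}\subset L^\nu$ and \eqref{Q},
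\[
\kl(\rho\|\sigma)\le C\sum_k|k|\,|\hat u(k)|^2\le CJ+C\|u-Qu\|\,\|\nabla(u-Qu)\|\le C(J+\eta I).
\]
The second claim now follows from \eqref{J} and \eqref{I}.
\end{proof}

\end{document}
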